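# Flow-Cover Rounding for Joint Replenishment with Hard Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constant performance guarantees are known for the joint replenishment problem without capacities, and for capacitated multi-item lot-sizing without item ordering costs. We study their common generalization. Each period has a joint ordering cost and a hard capacity shared by all items, each item has its own time-independent ordering cost, and holding and backlogging costs may be any monotone functions. We give an LP-rounding algorithm that never exceeds a capacity. It has a performance guarantee of 21 if every joint cost is at least as large as every item cost, and of 32 if the item costs are all equal. In general the guarantee is $18+14\rho$, where $\rho$ is the largest item cost divided by the cost of the cheapest nonempty order. With no condition on these costs, we obtain a guarantee of $O(1/\varepsilon)$ if the capacities may be exceeded by a factor of $1+\varepsilon$.

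## 1 Introduction

Approximation algorithms for deterministic inventory problems have dealt with two kinds of coupling between items, but separately. In the joint replenishment problem the items share a fixed ordering cost, and each pays a further fixed cost to take part in an order. In capacitated lot-sizing the items compete for a limited order size, and the known constant guarantees require that taking part in an order be free. We allow both features at once. Our main result is a 21-approximation algorithm that respects time-dependent capacities exactly, provided that the joint (or "major") ordering costs are at least as large as the item (or "minor") costs. To our knowledge, no constant guarantee was previously known with item costs and a hard shared capacity, even under this condition and even if the capacity does not change over time.

Here an $\alpha$-approximation algorithm, or one with performance guarantee $\alpha$, is a polynomial-time algorithm whose solution costs at most $\alpha$ times the optimum. For joint replenishment without capacities, Levi, Roundy & Shmoys [10] gave a primal-dual 2-approximation algorithm, and LP rounding later brought the guarantee down to 1.791 [2]. Gayon, Massonnet, Rapine & Stauffer [6] treat truckload costs and capacities at individual retailers. Lu, Ren & Liu [13] give constant guarantees for a model that bounds the size of each shipment, rather than the total supply available in a period.

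Hard capacities call for stronger LP relaxations. Carnes & Shmoys [3] extended the flow-cover inequalities of Carr, Fleischer, Leung & Phillips [4] to obtain a primal-dual 2-approximation algorithm for one item with time-dependent capacities. For many items without item costs, Levi, Lodi & Sviridenko [9] obtained a guarantee of 2 when the capacities are equal, and Li [11] obtained a guarantee of 10 when they are not. Item costs are fixed charges on the arcs of the underlying transportation problem, and Chen, Li & Liang [5] show that general fixed-charge transportation has no constant guarantee unless P = NP.

In the *capacitated joint replenishment problem* there are periods $F=\{1,\dots,T\}$, a set of items, and a set of demands $J$. An order in period $s$ costs $f_s$ and holds at most $u_s$ units in total. Including item $i$ in an order costs an additional $K_i$. Demand $j$ asks for $d_j$ units of item $i(j)$ and may be split among orders. Each unit supplied from period $s$ costs $h_{sj}\in[0,\infty]$. We assume only that

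$$h_{sj}\le \max\{h_{aj},h_{bj}\}\qquad\text{whenever } a\le s\le b. \tag{1}$$

This covers linear and nonlinear holding costs, backlogging costs, and time windows. As in [10], the item costs do not depend on the period; otherwise even the uncapacitated problem contains set cover.

Let $K=\max_i K_i$, and suppose that an optimal solution has cost $\mathrm{opt}$ and places $n^*$ orders. Our algorithm returns a feasible solution of cost at most $18\cdot\mathrm{opt}+14Kn^*$. A slightly finer form of this bound gives the guarantee of 21 when $f_s\ge K$ for all $s$. When the item costs are equal, it gives a guarantee of 32 for arbitrary joint costs, including zero.

The difficulty is that the usual ways to round item orders move demand between periods, and there may be no spare capacity to receive it. We therefore round the item orders in a way that leaves the load of each period unchanged. Each demand gets a *core*, an interval in which it can move at little cost. A fractional item order lets a proportional part of the demand leave its core. If there are too many fractional item orders, then they can be traded against one another without changing any load, and the cores absorb the difference. This is the counting argument that Manne [14] used for complete production plans. We apply it to single orders, so that an unresolved variable costs one item order rather than an entire plan. The trading is blocked when too much of a demand has left its core. At that point the part outside pays for a larger core, and we continue.

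We do not obtain a constant guarantee with exact capacities and unrestricted ordering costs, and we show that our LP cannot give one. For unrestricted costs we instead prove a guarantee of $O(1/\varepsilon)$ with capacities enlarged by a factor of $1+\varepsilon$. Also, unlike the algorithms in [3], our main algorithm uses the ellipsoid method.

Section 2 gives the LP and rounds the joint orders, largely following Li [11]. Section 3 rounds the item orders and proves the main theorem. Section 4 treats unrestricted ordering costs.

## 2 Joint Orders

We assume that all finite data are nonnegative integers, that capacities and demands are positive, that each item has a demand, and that the instance is feasible. The problem can be written as

$$\begin{aligned}
\mathrm{opt}:=\min\ & \sum_s f_sy_s+\sum_{s,i}K_iz_{si}+\sum_{s,j}d_jh_{sj}x_{sj} && &&\text{(JR-IP)}\\
\text{s.t. } & \sum_s x_{sj}=1 &&\forall j &&(2)\\
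& x_{sj}\le z_{s,i(j)}\le y_s &&\forall s,j &&(3)\\
& \sum_j d_jx_{sj}\le u_sy_s &&\forall s &&(4)\\
& \sum_{j:\,i(j)=i} d_jx_{sj}\le u_sz_{si} &&\forall s,i &&(5)\\
& x_{sj}\ge 0,\quad y_s,z_{si}\in\{0,1\}.
\end{aligned}$$

Here $y_s$ indicates an order in period $s$, $z_{si}$ indicates that this order includes item $i$, and $x_{sj}$ is the fraction of demand $j$ that it supplies. We fix $x_{sj}=0$ if $h_{sj}=\infty$, and omit such terms from all sums.

The three sums in the objective are denoted $c(y)$, $c(z)$ and $c(x)$. For $X\subseteq F$ we write $x_j(X)=\sum_{s\in X}x_{sj}$, and we use the same notation for other vectors. Intervals are sets of consecutive periods, and $a^+=\max\{a,0\}$.

The LP relaxation contains that of the minimum knapsack problem, so its integrality gap is unbounded [4]. We strengthen it with the single-demand flow-cover inequalities of [3, 4], applied as in [11] to a set of demands taken together. Let $(F_1,F_2,A)$ partition $F$, let $B\subseteq J$, and suppose that $D:=d(B)-u(A)>0$. Then we require

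$$\sum_{j\in B}d_jx_j(F_1)+\sum_{s\in F_2}\min\{u_s,D\}\,y_s\ \ge\ D. \tag{6}$$

An integer solution satisfies (6) if it places an order in $F_2$ with capacity at least $D$. Otherwise the left-hand side is at least the amount of $B$ supplied from outside $A$, which is at least $D$. Let (JR-P) be the LP relaxation of (JR-IP) together with all of the inequalities (6).

We want to choose orders so that every interval receives its share of the orders above every capacity threshold. Algorithm 1 does this with the coloring procedure of Asinowski et al. [1]. It maintains a list of tokens, sorted by the period to which they belong. Given weights $g\ge0$, a token of period $s$ has weight $g_s$.

Algorithm 1: Rounding the Joint Orders

```
A ← {s : y_s ≥ 1/7}
k ← 2T
for each s ∉ A, in nonincreasing order of u_s do
    Insert ⌊14 T y_s⌋ uncolored tokens of period s into the list
    while some 3k consecutive tokens miss a color c ∈ {1,...,k} do
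        Give color c to an uncolored token among the middle k of them
c ← the color whose tokens have least total weight
S ← A ∪ {s : some token of s has color c}
```

For an interval $I$ and a threshold $\theta\ge 0$, let $Q(I,\theta)=\{s\in I\setminus A: u_s\ge\theta\}$, where $A$ is the set in Algorithm 1.

**Lemma 1.** *For any $y,g\ge0$, Algorithm 1 runs in polynomial time and returns a set $S\supseteq A$ such that $g(S)\le7\sum_sg_sy_s$ and*

$$|S\cap Q(I,\theta)|\ \ge\ \lfloor 2y(Q(I,\theta))\rfloor\qquad\text{for all } I,\theta.$$

*Proof.* We claim that no $k$ consecutive tokens ever contain the same color twice. Insertions preserve this property. If $3k$ consecutive tokens miss color $c$, then at most $k-1$ of the middle $k$ are colored, so an uncolored one exists. Its $k$ neighbors on each side miss $c$, so coloring it also preserves the property.

Each period has at most $k$ tokens and no token is recolored, so the algorithm runs in polynomial time. The chosen color has weight at most $\frac1k\sum_{s\notin A}14Tg_sy_s=7\sum_{s\notin A}g_sy_s$. Since $g(A)\le 7\sum_{s\in A}g_sy_s$, the bound on $g(S)$ follows.

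Let $m=\lfloor2y(Q(I,\theta))\rfloor\ge1$, and consider the moment when exactly the periods with $u_s\ge\theta$ have been processed. The tokens of $Q(I,\theta)$ are then consecutive, and there are at least $7Tm-T\ge3km$ of them. So at least $m$ of them have the chosen color. These belong to distinct periods, because the tokens of one period are consecutive and number at most $k$. □

The next lemma is a version of Li's reduction to interval knapsack covering [11].

**Lemma 2.** *Given $x,y,g\ge 0$, we can find in polynomial time either a violated inequality (6), or a set $S$ such that $g(S)\le7\sum_sg_sy_s$ and*

$$u(S\cap I)\ \ge\ \sum_{j\in J}d_j\bigl(1-2x_j(F\setminus I)\bigr)^+\qquad\text{for every interval } I. \tag{7}$$

*Proof.* Run Algorithm 1. For an interval $I$, define

$$B=\{j: 2x_j(F\setminus I)<1\},\qquad E=\sum_{j\in B}d_jx_j(F\setminus I),\qquad D=d(B)-u(A\cap I),$$

and let $\Delta=D-2E$. Then (7) says that $u((S\cap I)\setminus A)\ge\Delta$, so assume $\Delta>0$. Test (6) for $B$ and the partition $(F\setminus I,\ I\setminus A,\ A\cap I)$, and return this inequality if it is violated. Otherwise, writing $Y(\theta)=y(Q(I,\theta))$, we have

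$$\int_0^DY(\theta)\,d\theta=\sum_{s\in I\setminus A}\min\{u_s,D\}y_s\ \ge\ D-E=\Delta+E.$$

If $Y(\Delta)\ge1/2$, then by Lemma 1 the set $S$ contains a period of $I\setminus A$ with capacity at least $\Delta$, and we are done.

If $Y(\Delta)<1/2$, then the integral over $[\Delta,D]$ is at most $E$, since $Y$ is nonincreasing. The integral over $[0,\Delta]$ is therefore at least $\Delta$, and Lemma 1 gives

$$u((S\cap I)\setminus A)\ \ge\int_0^\Delta|S\cap Q(I,\theta)|\,d\theta\ \ge\int_0^\Delta(2Y(\theta)-1)\,d\theta\ \ge\ \Delta.\qquad\square$$

## 3 Joint Replenishment with Hard Capacities

Fix a point $(x,y,z)$ of the LP relaxation of (JR-IP) and a set $S$ that satisfies (7). We will supply all demand from $S$ using few item orders.

We first define the cores, by a filtering step in the style of Lin & Vitter [12]. Let $\delta,\eta>0$ satisfy $\delta+\eta\le1/4$. Period $s$ is a *mark* of item $i$ if

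$$\lfloor z_i([1,s])/\delta\rfloor>\lfloor z_i([1,s-1])/\delta\rfloor,$$

and a *gap* of item $i$ is a maximal interval without marks. Item $i$ has at most $z_i(F)/\delta$ marks, and it has at least one because $z_i(F)\ge1$. Every gap $G$ satisfies $z_i(G)<\delta$.

For a demand $j$, let $a_j$ be the first mark of $i(j)$ with $x_j([1,a_j])\ge\eta$, and let $b_j$ be the last mark with $x_j([b_j,T])\ge\eta$. The *core* of $j$ is $C_j=[a_j,b_j]$, and its unit cost is $H_j=\max_{s\in C_j}h_{sj}$. By (1), this maximum is attained at an endpoint.

**Lemma 3.** *The marks $a_j$ and $b_j$ exist, and $a_j\le b_j$. Both $x_j([1,a_j-1])$ and $x_j([b_j+1,T])$ are less than $\delta+\eta$. Moreover, $x_j(\{s:h_{sj}\ge H_j\})\ge\eta$; in particular, $H_j$ is finite.*

*Proof.* By (3), every gap $G$ of $i(j)$ has $x_j(G)<\delta$. So the last mark $t$ has $x_j([1,t])>1-\delta$, and $a_j$ exists. The periods before $a_j$ consist of at most one gap and a possibly empty prefix that ends at the preceding mark. Their total is less than $\delta+\eta$. The argument for $b_j$ is symmetric. If $a_j>b_j$, then these two bounds would give $x_j(F)<1/2$, which contradicts (2).

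Let $t\in\{a_j,b_j\}$ attain $H_j$. Both $x_j([1,t])$ and $x_j([t,T])$ are at least $\eta$. By (1) there cannot be cheaper periods on both sides of $t$, so $h_{sj}\ge H_j$ holds throughout one of these two intervals. □

In the rest of this section $\delta=1/6$ and $\eta=1/12$. The algorithm will enlarge the cores, and $a_j$, $b_j$ and $H_j$ always refer to the current ones.

We introduce a new vector $w$ of fractional item orders. If $s$ is a mark of $i$, or if $z_{si}=0$, then $w_{si}$ is fixed at $z_{si}$. The other entries are variables. For $x_{sj}>0$ define

$$m_{sj}(w)=2x_{sj}\,\frac{w_{s,i(j)}}{z_{s,i(j)}},$$

and let $m_{sj}(w)=0$ otherwise. Since $x$ and $z$ are fixed, this is an affine function of the variables. By (3) it is at most $2w_{s,i(j)}$. Let

$$L_j(w)=\sum_{s<a_j}m_{sj}(w),\qquad R_j(w)=\sum_{s>b_j}m_{sj}(w).$$

We divide demand $j$ into *pieces*. Each piece $p$ has a size $q_p(w)$ and an interval $W_p$, called its *window*, from which it must be supplied.

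- For each $s\notin C_j$ with $x_{sj}>0$ there is an *outer piece* of size $d_jm_{sj}(w)$. Its window is the smallest interval containing $C_j$ and $s$.
- The *core piece* has size $d_j(1-L_j(w)-R_j(w))$ and window $C_j$.

Let $\varphi_{pt}$ be the amount of piece $p$ supplied from period $t\in S\cap W_p$. We choose $w$ and $\varphi$ by solving

$$\begin{aligned}
\min\ & \Psi(w):=\sum_jd_j\Bigl[H_j+6\sum_{s\notin C_j}m_{sj}(w)\,(h_{sj}-H_j)^+\Bigr] && &&\text{(W-LP)}\\
\text{s.t. } & \sum_{t}\varphi_{pt}=q_p(w) &&\forall p &&(8)\\
& \sum_p\varphi_{pt}\le u_t &&\forall t\in S &&(9)\\
& w_i(G)=z_i(G) &&\forall i,\ \forall\text{ gaps } G \text{ of } i &&(10)\\
& L_j(w)\le\tfrac12,\quad R_j(w)\le\tfrac12 &&\forall j &&(11)\\
& w,\varphi\ge0.
\end{aligned}$$

By (1), a unit of the outer piece for $s$ costs at most $H_j+(h_{sj}-H_j)^+$ anywhere in its window. So *every* assignment of the pieces within their windows has holding cost at most $\Psi(w)$. The factor 6 is a reserve that will pay for enlarging the cores.

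Algorithm 2: Rounding the Item Orders

```
Compute the marks and the cores, with δ = 1/6 and η = 1/12
repeat
    (w, φ) ← an optimal vertex of (W-LP)
    if L_j(w) = 1/2 for some j then
        Move a_j to the preceding mark of i(j)
    else if R_j(w) = 1/2 for some j then
        Move b_j to the following mark of i(j)
until no core has changed
Collect the pieces into blocks                       /* see Lemma 7 */
Assign the blocks to S by a basic transportation solution
```

**Lemma 4.** *For the initial cores,* (W-LP) *has a feasible solution of value at most $12\,c(x)$.*

*Proof.* Take $w=z$, so that $m_{sj}=2x_{sj}$. Then (10) holds, and (11) follows from Lemma 3.

Since the windows are intervals, Hall's theorem gives a vector $\varphi$ satisfying (8) and (9) provided that, for each interval $I$, the pieces with windows inside $I$ have total size at most $u(S\cap I)$. If $C_j\not\subseteq I$, then demand $j$ has no such piece. If $C_j\subseteq I$, then its pieces with windows inside $I$ have total size $d_j(1-2x_j(F\setminus I))$. So the condition follows from (7).

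Let $X_j=\{s:h_{sj}\ge H_j\}$. Lemma 3 gives $12x_j(X_j)\ge1$, and hence

$$H_j+12\sum_{s\notin C_j}x_{sj}(h_{sj}-H_j)^+\ \le\ 12\sum_{s\in X_j}x_{sj}\bigl(H_j+(h_{sj}-H_j)\bigr)\ \le\ 12\sum_sx_{sj}h_{sj}.$$

Multiplying by $d_j$ and summing over $j$ gives $\Psi(z)\le 12\,c(x)$. □

**Lemma 5.** *Whenever Algorithm 2 enlarges a core, the required mark exists,* (W-LP) *remains feasible, and its optimal value does not increase.*

*Proof.* By symmetry assume that $L_j(w)=1/2$, and let $i=i(j)$. By (10), a gap $G$ contributes at most $2w_i(G)=2z_i(G)<1/3$ to $L_j(w)$. So there is a mark before $a_j$, and the last such mark $a'$ satisfies

$$\sum_{s\le a'}m_{sj}(w)\ \ge\ \tfrac12-\tfrac13=\tfrac16. \tag{12}$$

We keep the same $w$. The outer pieces for periods in $[a',a_j-1]$ join the core piece, together with their flows. No window shrinks and $L_j$ does not increase, so the solution remains feasible.

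Let $H$ and $H'\ge H$ be the old and new values of $H_j$. By (12), some $s\le a'$ has $x_{sj}>0$, so $H'$ is finite by (1). None of the terms $m_{sj}(w)(h_{sj}-H_j)^+$ increases, and thus we are done if $H'=H$.

Otherwise $H'=h_{a'j}>H\ge h_{a_jj}$, where $a_j$ is the old endpoint. Then (1) implies $h_{sj}\ge H'$ for all $s\le a'$. The term of each such $s$ decreases by at least $m_{sj}(w)(H'-H)$. By (12), six times the total decrease is at least $H'-H$, which pays for the increase in $H_j$. □

A core can be enlarged at most $T$ times, so the loop ends after polynomially many iterations. At the end none of the constraints (11) is tight. The individual demands then no longer obstruct a change in $w$, and this forces $w$ to be sparse.

Let $n_i$ be the number of unmarked periods $s$ with $w_{si}>0$ in the final solution. Let $\gamma_i$ be the number of gaps $G$ of item $i$ with $z_i(G)>0$. By (10), $n_i\ge\gamma_i$.

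**Lemma 6.** *Upon completion of the loop, $\sum_i(n_i-\gamma_i)\le|S|$.*

*Proof.* Consider a change $\xi$ to the $\sum_in_i$ positive variables of $w$. For every piece $p$ of positive size, rescale its flows to its new size:

$$\varphi'_{pt}=\varphi_{pt}\cdot\frac{q_p(w+\xi)}{q_p(w)}.$$

Every core piece has positive size, since (11) is slack. An outer piece of size zero has $w_{s,i(j)}=0$, so its size remains zero and we leave its flows at zero. Thus (8) holds for every $\xi$, and $\varphi'-\varphi$ is a linear function of $\xi$.

Now require that $\xi$ sum to zero on each gap, and that $\sum_p(\varphi'_{pt}-\varphi_{pt})=0$ for each $t\in S$. These are at most $\sum_i\gamma_i+|S|$ nontrivial homogeneous equations. If the lemma fails, then they have a nonzero solution $\xi$. All sufficiently small multiples of $\xi$, of either sign, preserve (8)–(11) and nonnegativity. This contradicts the fact that $(w,\varphi)$ is a vertex. □

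**Lemma 7.** *Algorithm 2 supplies all demand from $S$ without exceeding any capacity. Its holding cost is at most $12\,c(x)$, and its item ordering cost is at most $18\,c(z)+2K|S|$.*

*Proof.* Let item $i$ have $k_i\le6z_i(F)$ marks, so that $\gamma_i\le k_i+1$. Call the marks and the $n_i$ other periods with $w_{si}>0$ the *endpoints* of item $i$. The *blocks* of item $i$ are the closed intervals between consecutive endpoints, together with one single-period interval for each mark. There are $2k_i+n_i-1$ blocks. If we charge $K_i$ for each block of item $i$, then by Lemma 6 the total charge is

$$\sum_iK_i(2k_i+n_i-1)\ \le\ 3\sum_iK_ik_i+K\sum_i(n_i-\gamma_i)\ \le\ 18\,c(z)+K|S|. \tag{13}$$

The window of a piece of positive size begins and ends at endpoints of its item. If it is a single period, then that period is a mark. So for each $\varphi_{pt}>0$, the item has a block that contains $t$ and is contained in $W_p$. Put these $\varphi_{pt}$ units into such a block.

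Now consider the transportation problem that sends the contents of each nonempty block to the periods of $S$ inside that block, subject to the capacities $u_t$. It is feasible by (9). It has one constraint for each nonempty block and one for each period of $S$. So a basic solution has one positive variable for each nonempty block, and at most $|S|$ further positive variables. Place an item order for each positive variable. By (13), these orders cost at most $18\,c(z)+2K|S|$.

Finally, distribute each block's shipments proportionally among the units in the block. Every unit is supplied within its window, so the holding cost is at most $\Psi(w)$. By Lemmas 4 and 5 this is at most $12\,c(x)$. □

We can now combine the two rounding steps.

**Theorem 1.** *Suppose that the item costs are time-independent and the unit costs satisfy (1). There is a polynomial-time algorithm that returns a feasible solution to* (JR-IP) *whose cost is at most*

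$$\Lambda(x^*,y^*,z^*):=7\,c(y^*)+18\,c(z^*)+12\,c(x^*)+14K\sum_sy^*_s$$

*for every feasible solution $(x^*,y^*,z^*)$ to* (JR-IP)*.*

*Proof.* Given a point $(x,y,z)$ of the LP relaxation, apply Lemma 2 with $g_s=f_s+2K$. We obtain either a violated inequality (6) or a set $S$ satisfying (7). In the second case Lemma 7 gives a feasible solution of cost at most

$$g(S)+18\,c(z)+12\,c(x)\ \le\ \Lambda(x,y,z).$$

As in [4, 9, 11], we use this procedure in place of a separation oracle. For an integer $\Lambda_0$, run the ellipsoid method [7] on the constraints of (JR-P) together with $\Lambda(x,y,z)\le\Lambda_0$. At each query point, first test the polynomially many constraints other than (6), and then attempt to round. In polynomial time we either find a solution of cost at most $\Lambda_0$, or conclude that the constraints are infeasible.

Let $\Lambda^*$ be the minimum of $\Lambda$ over the feasible solutions to (JR-IP). It is an integer, because fixing $y$ and $z$ leaves a transportation problem with integer data. Every run with $\Lambda_0\ge\Lambda^*$ finds a solution. So binary search on $\Lambda_0$ yields a solution of cost at most $\Lambda^*$. □

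Define

$$\rho=\frac{K}{\min_sf_s+\min_iK_i},$$

where $\rho=0$ if $K=0$.

**Corollary 1.** *Under the assumptions of Theorem 1, the algorithm has a performance guarantee of $18+14\rho$. The guarantee is 21 if $f_s\ge K_i$ for all $s$ and $i$, and it is 32 if all item costs are equal.*

*Proof.* Take an optimal solution with no empty orders. Each of its orders costs at least $\min_sf_s+\min_iK_i$, so $K\sum_sy^*_s\le\rho\cdot\mathrm{opt}$. This gives the first claim. If the item costs are equal, then $\rho\le1$. If $f_s\ge K$ for all $s$, then $K\sum_sy_s^*\le c(y^*)$, and so $\Lambda\le21\,c(y^*)+18\,c(z^*)+12\,c(x^*)$. □

Rounding an optimal solution of (JR-P) shows that its integrality gap is also at most 21 when $f_s\ge K$ for all $s$.

## 4 Joint Replenishment with Enlarged Capacities

A linear dependence on $\rho$ is unavoidable for (JR-P). Take $n$ periods with $u_s=n$ and $f_s=1$. Item 1 has $K_1=0$, and for each period it has a demand of $n-1$ units that can be supplied only from that period. Item 2 has $K_2=\rho$ and one demand of $n$ units, which can be supplied from any period. All finite unit costs are zero.

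A feasible solution must order one unit of item 2 in every period, and so it costs $n+n\rho$. Lowering each $z_{s2}$ to $1/n$ preserves (2)–(6) and reduces the cost to $n+\rho$. The ratio tends to $1+\rho$ as $n$ grows.

This example depends on periods that have very little room left. We now show that a small amount of extra capacity removes the dependence on $\rho$, even without the inequalities (6).

Let $0<\varepsilon\le1/5$ and $\eta=\varepsilon/7$, and let $(x,y,z)$ be an optimal solution to the LP relaxation of (JR-IP). Compute the marks and cores with $\delta=\eta$. By Lemma 3,

$$x_j(F\setminus C_j)<4\eta\qquad\text{and}\qquad\sum_jd_jH_j\le c(x)/\eta. \tag{14}$$

Every demand will be supplied within its core. Run Algorithm 1 on the vector $2y/\eta$ with weights $f$. This gives sets $A\subseteq S$ with $f(S)\le14\,c(y)/\eta$.

If an assignment supplies $v_{si}$ units of item $i$ from period $s$, we call $\sum_{s,i}K_iv_{si}/u_s$ its *linearized item cost*. By (5), the linearized item cost of $x$ is at most $c(z)$.

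**Lemma 8.** *Each demand $j$ can be supplied from $S\cap C_j$ so that every period $s$ supplies at most $(1+6\eta)u_s$ units and the linearized item cost is at most $30\,c(z)$.*

*Proof.* Let $\sigma_j=x_j(C_j\setminus A)$. If $\sigma_j<\eta$, supply $j$ from $C_j\cap A$ in proportion to $x_{sj}$. By (14), this multiplies these amounts by at most $1/(1-5\eta)\le1+6\eta$. If $\sigma_j\ge\eta$, keep the amounts $d_jx_{sj}$ for $s\in C_j\cap A$. This leaves a remainder $e_j\le d_j(\sigma_j+4\eta)\le5d_j\sigma_j$, which we will supply from $S\setminus A$.

Let $\bar u_s$ be the largest power of two not exceeding $u_s$. For a demand with $\sigma_j\ge\eta$, consider only the periods of $C_j\setminus A$. Let $\theta_j$ be the smallest power of two such that those with $\bar u_s\le\theta_j$ have total $x_j$-value at least $\sigma_j/3$. Let $\mu_j$ be the largest power of two such that those with $\bar u_s\ge\mu_j$ have total value at least $\sigma_j/3$. Then those with $\theta_j\le\bar u_s\le\mu_j$ also have total value at least $\sigma_j/3$. We allow the remainder of $j$ to use the periods in $S\cap Q(C_j,\theta_j)$.

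To verify Hall's condition, let $B$ be a set of these demands. For each power of two $\theta$, let $U_\theta$ be the union of the cores $C_j$ with $j\in B$ and $\theta_j\le\theta\le\mu_j$. Let $Q_\theta=\{s\in U_\theta\setminus A:u_s\ge\theta\}$. Every period in $S\cap Q_\theta$ is allowed for some demand in $B$.

Each maximal interval $I$ of $U_\theta$ contains a core $C_j$ with $\theta\le\mu_j$, so $y(Q(I,\theta))\ge\eta/3$ by (3). Lemma 1 then gives

$$|S\cap Q(I,\theta)|\ \ge\ \lfloor4y(Q(I,\theta))/\eta\rfloor\ \ge\ 2y(Q(I,\theta))/\eta\ \ge\ 60\,y(Q(I,\theta)).$$

Summing over these intervals gives $|S\cap Q_\theta|\ge60\,y(Q_\theta)$. Using (4), we obtain

$$\begin{aligned}
\sum_{j\in B}e_j\ &\le\ 15\sum_{j\in B}\ \sum_{\substack{s\in C_j\setminus A\\ \theta_j\le\bar u_s\le\mu_j}}d_jx_{sj}\ \le\ 15\sum_\theta\ \sum_{s\in Q_\theta:\ \bar u_s=\theta}u_sy_s\\
&\le\ 30\sum_\theta\theta\,y(Q_\theta)\ \le\ \frac12\sum_\theta\theta\,|S\cap Q_\theta|.
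\end{aligned}$$

The powers of two not exceeding $u_s$ sum to at most $2u_s$. So the last expression is at most the total capacity of the periods allowed for $B$, and the remainders fit within the original capacities of $S\setminus A$.

The remainder of $j$ has linearized item cost at most $K_{i(j)}e_j/\theta_j$. By the choice of $\theta_j$,

$$\frac{e_j}{\theta_j}\ \le\ 15\sum_{\substack{s\in C_j\setminus A\\ \bar u_s\le\theta_j}}\frac{d_jx_{sj}}{\theta_j}\ \le\ 30\sum_{s\notin A}\frac{d_jx_{sj}}{u_s}.$$

On $A$ the linearized cost grows by a factor of at most $1+6\eta$. The total is therefore at most $30\,c(z)$. □

The assignment in Lemma 8 can be found by a flow computation. To turn its linearized cost into actual orders, we round along a forest, as Lenstra, Shmoys & Tardos [8] do for scheduling. Blocks are defined as in Lemma 7, with the marks as the only endpoints.

Algorithm 3: Rounding with Enlarged Capacities

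```
Compute the assignment of Lemma 8
Put each unit into a block that contains its period and lies in its core
Reassign the blocks to S, with capacities (1 + 6η)u_s, by a basic
    solution of minimum linearized item cost     /* support is a forest */
Root each tree of the support at a block
for each block b do
    P ← the children s of b that supply less than η u_s units to b
    Unassign the units that P supplies to b
    Reassign them to P in nonincreasing order of u_s, up to η u_s each
Place an item order for each block and each period that supplies it
```

**Theorem 2.** *Suppose that the item costs are time-independent and the unit costs satisfy (1), and let $0<\varepsilon\le1/5$. For arbitrary nonnegative $f_s$ and $K_i$, Algorithm 3 runs in polynomial time, orders at most $(1+\varepsilon)u_s$ units in each period $s$, and has cost at most $(238/\varepsilon)\cdot\mathrm{opt}$, where $\mathrm{opt}$ is the optimum for the original capacities.*

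*Proof.* Each period in the forest has one parent, so the final loop adds at most $\eta u_s$ to its load. The load is thus at most $(1+7\eta)u_s=(1+\varepsilon)u_s$.

Filling the periods of $P$ in nonincreasing order of capacity minimizes the linearized item cost subject to the limits $\eta u_s$. The previous amounts obeyed these limits, so the linearized item cost remains at most $30\,c(z)$. Hence the orders in which period $s$ supplies at least $\eta u_s$ units to a block cost at most $30\,c(z)/\eta$ in total.

A block has at most two other orders: one at its parent, and one at a partly filled child. Item $i$ has at most $2z_i(F)/\eta$ blocks, so these orders cost at most $4\,c(z)/\eta$.

Every unit remains in its core, so by (14) the total cost is at most

$$\frac{14\,c(y)+34\,c(z)+c(x)}{\eta}\ \le\ \frac{238}{\varepsilon}\cdot\mathrm{opt}.\qquad\square$$
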